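# Exact Minimax Exponents for Multi-Tissue Decomposition of Diffusion MRI Signals with Response Function Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Response function groups (RFGs) let each tissue in a diffusion MRI voxel have a range of diffusivities. We determine the statistical price of this freedom. We assume continuous ranges, a known axial diffusivity lying between the gray matter (GM) and cerebrospinal fluid (CSF) ranges, $n$ measurements with Gaussian noise, and unrestricted diffusion weightings. For voxels with $o(\log^2 n)$ fiber directions, we find the exact minimax exponent of each tissue fraction at every sparsity level, over all adaptive acquisitions. A global minimizer of a purely group-penalized least-squares objective attains it, so an elementwise $\ell_0$ penalty cannot improve the exponent. For the ranges of Yap, Zhang and Shen, with no bound on the number of responses, the optimal errors are approximately $n^{-0.415}$ for white matter (WM) and $n^{-0.109}$ for GM and CSF. If $4\log^2 n$ directions are allowed, conventional encoding cannot do better than approximately $n^{-0.107}$ for WM. Tensor-valued encoding restores the former exponents for any number of directions, without any penalty.

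**Index Terms:** Diffusion MRI; response function groups; sparse-group estimation; minimax lower bounds; Green potentials

## I. Introduction

A brain voxel often contains several tissues, and their proportions are among the main quantities sought in diffusion MRI. Multi-tissue deconvolution [2] estimates them using one response function per tissue. Yap, Zhang and Shen [1] replace each response by a group spanning a range of diffusivities, and select responses with an $\ell_0$ sparse-group penalty. They report better volume fractions and propose finer dictionaries as a route to higher accuracy. Their theory concerns the convergence of the solver.

We ask how accurate these fractions can become when the dictionary is refined indefinitely and both the estimator and the acquisition are optimized. One feature of the dictionary in [1] shapes the answer. Its WM responses share an axial diffusivity $p$, which lies in the gap between the GM and CSF ranges. A WM response continued analytically to radial diffusivity $p$ is isotropic. A signed combination of responses along a single fiber can therefore imitate an isotropic compartment of diffusivity $p$, and so can a signed combination of GM and CSF responses.

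Mass can thus pass almost invisibly between any two tissues, through a compartment that belongs to none of them. We compute how much can pass, at the level of exponents. We also show that there is no larger ambiguity when the number of fiber directions is $o(\log^2 n)$.

## II. Related Works

Degeneracies of WM models with finitely many diffusivity parameters were analyzed by Novikov et al. [3]. Reisert et al. [4] showed that adding planar encoding gives a unique noiseless solution. Huynh et al. [5] discuss the confusion between anisotropic and isotropic spectra, which underlies our Theorem 3. These works do not give minimax rates.

For scalar decays, Zhang [6] characterizes the largest mass in a set of rates that is compatible with given error bars, and derives asymptotics for a fixed number of colliding rates. Batenkov, Goldman and Yomdin [7] obtain minimax rates for a fixed number of clustered Fourier sources. In our problem the exponent changes only when the number of components grows with the precision. Aragam and Tai [8] study Gaussian mixtures over two separated intervals, where the sample complexity is superpolynomial. Brown and Grabovsky [9] find an exact power law for extrapolating completely monotone functions. We know of no published exact exponent for RFG tissue fractions.

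Several of our tools are borrowed:

- Two-point bounds are combined with complex analysis by Polyanskiy and Wu [10].
- Squares vanishing on a sparse support are standard certificates for nonnegative measures [11].
- Discretizing Green potentials is classical in rational approximation [12].
- Lemma 1 follows the pattern of Cormack's inversion by harmonics [13].
- Lemma 4(ii) is in the spirit of Gurvits's coefficient bounds [14].

## III. Contributions

In the model of Section IV, we prove the following.

1. Each tissue fraction has an exact minimax exponent, given by one extremal problem, for all sparsity levels and $o(\log^2 n)$ directions. The lower bound already holds for one fiber of known direction.
2. The group penalty alone attains these exponents, without knowledge of the sparsity level.
3. For the ranges of [1] and conventional encoding, the scale $\log^2 n$ is sharp. With tensor-valued encoding, no restriction on the directions is needed.

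Formal statements and proofs are in the appendix.

## IV. Proposed Approach

### A. Response Function Groups

Let $W=[w_0,w_1]$, $G=[g_0,g_1]$ and $C=[c_0,c_1]$ be nondegenerate compact intervals in $[0,\infty)$. They contain the radial WM, the GM and the CSF diffusivities. Put $I=G\cup C$, and assume throughout that

$$w_1<p,\qquad g_1<p<c_0. \tag{1}$$

In units of $10^{-3}\,\mathrm{mm^2/s}$, the choice in [1] is $W=[0.2,0.3]$, $G=[0,0.8]$, $C=[1.3,1.5]$ and $p=1$.

A WM response has tensor $\mathbf D=\lambda\mathbf I+(p-\lambda)\mathbf v\mathbf v^T$, with $\lambda\in W$ and a unit direction $\pm\mathbf v$. An isotropic response has tensor $\mathbf D=\lambda\mathbf I$ with $\lambda\in I$. A *voxel* is a probability measure $f$ on these responses. Its signal is

$$S_f(\mathbf B)=\int e^{-\operatorname{tr}(\mathbf B\mathbf D)}\,df(\mathbf D). \tag{2}$$

Conventional, or *linear*, encoding uses $\mathbf B=b\,\mathbf g\mathbf g^T$ with $b\ge0$ and $|\mathbf g|=1$. *Tensor* encoding allows any positive semidefinite $\mathbf B$.

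The tissue fractions $f^W,f^G,f^C$ are the masses of the three families. Baseline intensities are absorbed into $f$, so these are fractions of the unweighted signal. Let $\mathcal F(k,s)$ consist of the voxels with at most $k$ WM directions and support size $\|f\|_0\le s$. The value $\infty$ removes the corresponding restriction.

### B. Estimation of Volume Fractions

We observe

$$y_t=S_f(\mathbf B_t)+\sigma\xi_t,\qquad t=1,\dots,n, \tag{3}$$

where $\sigma>0$ is fixed and the $\xi_t$ are independent standard normal variables. Each $\mathbf B_t$ may depend on earlier observations. For $T\in\{W,G,C\}$, define

$$R_T=\inf\ \sup_{f\in\mathcal F(k,s)}\mathbb E|\hat f^T-f^T|,$$

where the infimum is over acquisitions and estimators. We write $R_T^{\rm lin}$ or $R_T^{\rm ten}$ according to the encoding allowed. Both $k$ and $s$ may depend on $n$. Set

$$\varepsilon=n^{-1/2},\qquad L=\log(1/\varepsilon).$$

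The continuous, unit-sum version of the estimator in [1] is a global minimizer, over all voxels, of

$$\|S_f-\bar y\|_2^2+\gamma\big[\alpha\|f\|_0+(1-\alpha)\mathcal N(f)\big]. \tag{4}$$

Here $\bar y$ lists the average observation at each design point. The count $\mathcal N(f)$ is the number of active groups: one for each WM direction, one for GM and one for CSF.

### C. Optimal Exponents

Let $\mathbb H=\{\operatorname{Re}z>0\}$. A positive measure $\beta$ on $(0,\infty)$, of possibly infinite mass $|\beta|$, has Green potential

$$U^\beta(z)=\int\log\left|\frac{z+\lambda}{z-\lambda}\right|d\beta(\lambda). \tag{5}$$

Call $\beta$ *admissible* if $U^\beta\le1$ on $\mathbb H$. For admissible $\rho$ on $W$ and $\beta$ on $I$, put

$$\ell_W=U^\rho(p),\qquad \ell_G=\min_{[g_1,p]}U^\beta,\qquad \ell_C=\min_{[p,c_0]}U^\beta. \tag{6}$$

For $\tau\in[0,\infty]$, define

$$\kappa_T(\tau)=1-\sup_{|\rho|+|\beta|\le\tau}\ \min\Big\{\ell_T,\ \max_{T'\ne T}\ell_{T'}\Big\}. \tag{7}$$

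The measures describe where two competing voxels place their responses. The mass budget expresses sparsity, and admissibility keeps the weights bounded. The number $\ell_T$ measures how much mass can pass unnoticed between tissue $T$ and diffusivity $p$. That mass must continue into another tissue, which explains the minimum in (7).

Suppose that $k\ge1$, $s\ge2$ and $2s/L\to\tau$. Theorems 1 and 2 give

$$R_T^{\rm ten}=\varepsilon^{\kappa_T(\tau)+o(1)}\ \text{ for every }k,\qquad R_T^{\rm lin}=\varepsilon^{\kappa_T(\tau)+o(1)}\ \text{ if }k=o(L^2). \tag{8}$$

We have $\kappa_T(0)=1$. Small multiples of Lebesgue measure show that $\kappa_T(\tau)<1$ for every $\tau>0$. In the setting of (8), the parametric exponent therefore survives exactly when $s=o(\log n)$.

For $E=W$ or $I$, let $\omega_E$ be the harmonic measure of $E$. It is the bounded harmonic function on $\mathbb H\setminus E$ with boundary values $1$ on $E\setminus\{0\}$ and $0$ on $i\mathbb R\setminus\{0\}$, extended by $1$ on $E$. At $\tau=\infty$, the supremum in (7) is attained with $U^\rho=\omega_W$ and $U^\beta=\omega_I$.

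Theorem 3 concerns many directions. If $w_1\in G$, $s=\infty$ and $k\ge KL^2$ for a constant $K>2/\log^2\frac p{p-w_1}$, then

$$R_W^{\rm lin}\ge\varepsilon^{\kappa^\circ+o(1)},\qquad \kappa^\circ=1-\min_{[g_1,p]}\omega_I. \tag{9}$$

### D. Implementation Issues

*1) Linear encoding.* Take $\mathbf B=\mathbf q\mathbf q^T$, with $\mathbf q$ on the product grid of $\lceil L^3\rceil$ Chebyshev nodes per axis in $[-L,L]^3$. Repeat each of these $M$ points $\lfloor n/M\rfloor$ times. Use $\gamma=L^{19}/n$ and $\alpha=0$.

*2) Tensor encoding.* Take $\mathbf B=\mathbf q\mathbf q^T+\theta\mathbf I$ on the corresponding grid in $[-L,L]^3\times[0,L^2]$, with equal repetitions. Use $\gamma=0$.

Neither choice depends on $k$, $s$ or $T$. A penalty with coefficient zero is omitted. Minimizers exist by weak compactness and lower semicontinuity, and any measurable choice may be used.

## V. Numerical Results

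### A. Exponents

For $x\ge w_1$,

$$\omega_W(x)=\frac{\Theta(x)}{\Theta(w_1)},\qquad \Theta(x)=\int_x^\infty\frac{dt}{\sqrt{(t^2-w_0^2)(t^2-w_1^2)}}. \tag{10}$$

If $g_0=0$, then for $x\in[g_1,c_0]$,

$$1-\omega_I(x)=\frac{2g_1c_0c_1}{\pi}\int_{g_1}^x\frac{(1-t^2/x_*^2)\,dt}{t\sqrt{(t^2-g_1^2)(c_0^2-t^2)(c_1^2-t^2)}}. \tag{11}$$

Here $x_*\in(g_1,c_0)$ makes the integral vanish at $x=c_0$. It is the point where $\omega_I$ is smallest in the gap.

For the ranges of [1], numerical evaluation gives $\omega_W(1)\approx0.170$, $\omega_I(1)\approx0.786$, $x_*\approx1.051$ and $\omega_I(x_*)\approx0.782$. For $s=\infty$ the errors are as follows, with exponents rounded.

| Setting | Tissue | Minimax error |
|---|---|---|
| Either case of (8) | WM | $n^{-0.415}$ |
| Either case of (8) | GM, CSF | $n^{-0.109}$ |
| Linear encoding, $k\ge4\log^2n$ | WM | at least $n^{-0.107}$ |

The separation between the first and last rows does not depend on quadrature. Monotonicity in $E$ and the formula $\omega_{[0,a]}(x)=\frac2\pi\arcsin(a/x)$ give $\kappa_W(\infty)>0.80$ and $\kappa^\circ<0.41$.

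### B. An Example in the Original Dictionary

Our constructions assign to diffusivities $\lambda_j$ the weights

$$\nu_j=2\prod_{i\ne j}\frac{\lambda_j+\lambda_i}{\lambda_j-\lambda_i}. \tag{12}$$

The following eight isotropic responses all belong to the dictionary of [1].

| $\lambda_j$ | 0.2 | 0.4 | 0.6 | 0.7 | 0.8 | 1.3 | 1.4 | 1.5 |
|---|---|---|---|---|---|---|---|---|
| $\nu_j$ (rounded) | −85.6 | 1938 | −28816.7 | 70785 | −53130 | 73996.4 | −103356 | 38668.9 |

Normalizing the positive and negative parts gives two voxels with four responses each. Their CSF fractions are $60.77\%$ and $55.75\%$. By Lemma 4, their signals differ by less than $2.4\times10^{-5}$ for every $\mathbf B$.

Take $\sigma=1/40$, the best noise level simulated in [1]. By (18), after one million adaptively chosen measurements, every estimator has an expected CSF error of at least $1.3$ percentage points on one of these two voxels.

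## VI. Discussion

The two kinds of sparsity in (4) play different roles. Under linear encoding, a bound on the number of directions is needed to obtain the WM exponent for the ranges of [1]. Sparsity of the true diffusivities also helps, but nonnegativity exploits it automatically. An elementwise penalty may still improve factors of size $n^{o(1)}$, which we do not resolve.

The lower bounds remain valid for bounded diffusion weightings. The upper bounds use weightings of order $\log^2 n$ and global minimizers. We do not claim that the iterative solver of [1] finds these minimizers. Externally calibrated, unequal tissue baselines could supply an extra linear constraint on the fractions, and our model excludes such information. Finally, (9) is only a lower bound: the exact linear-encoding exponent with unrestricted directions remains open.

## VII. Conclusion

In the continuous RFG model satisfying (1), with $o(\log^2 n)$ directions, no estimator or acquisition improves on the exponents of group-penalized least squares. For the published ranges and unrestricted spectra, the GM and CSF exponent is about one quarter of the WM exponent, even with tensor encoding.

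## Appendix

Theorem 1 proves the upper bounds in (8), Theorem 2 the lower bounds, and Theorem 3 proves (9). The closed forms are verified last. We use standard facts about subharmonic functions from [15], [16].

Write $A\lesssim B$ for $A\le e^{o(L)}B$. For a signed measure $\mu$, let $\|\mu\|$ be its total variation and $\mathcal L\mu(b)=\int e^{-b\lambda}d\mu(\lambda)$. A sequence of functions $h$, indexed implicitly by $n$, is *negligible* if

$$\sup_{b\ge0}e^{-\delta b}|h(b)|\lesssim\varepsilon\quad\text{for every fixed }\delta>0.$$

Bounds are uniform in auxiliary parameters such as $\mathbf g$. On a unit interval, the Landau–Kolmogorov inequality states that

$$\|h'\|_\infty\le C_j\big(\|h\|_\infty+\|h\|_\infty^{1-1/j}\|h^{(j)}\|_\infty^{1/j}\big). \tag{13}$$

Since $j$ is arbitrary, a derivative of a negligible function is negligible whenever each higher derivative is $\lesssim e^{\delta b}$ for every $\delta>0$. This condition holds in all our applications, because the diffusivities are bounded.

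The kernel in (5) is monotone and convex in $\log x$ on each side of $\lambda$. Hence, for admissible $\beta$ on $I$, the function $U^\beta$ is continuous on $[g_1,c_0]$ and convex in $\log x$ there. In particular,

$$\max(\ell_G,\ell_C)=U^\beta(p). \tag{14}$$

### A. Upper Bounds

**Lemma 1.** *Let $\mu$ be a signed measure on $W$ with $\|\mu\|\lesssim1$, and let $1\le r=o(L)$. Put $\Phi(b)=e^{pb}\mathcal L\mu(b)$ and*

$$Z(b)=\int_0^1P_{2r}(t)\,\Phi(b(1-t^2))\,dt,$$

*where $P_{2r}$ is the Legendre polynomial. If $e^{-pb}Z$ is negligible, then $\mathcal L\mu-e^{-pb}Q$ is negligible for some polynomial $Q$ of degree less than $r$.*

**Proof.** The map $\Phi\mapsto Z$ multiplies $b^j$ by $\chi_j=\int_0^1P_{2r}(t)(1-t^2)^jdt$. This vanishes for $j<r$. For $j\ge r$, in rising factorial notation,

$$\chi_j=(-1)^r\frac{(1/2)_r}{r!}\,\frac{j!^2}{(j-r)!\,(3/2)_{j+r}}.$$

The case $j=r$ follows from the leading coefficient and norm of $P_{2r}$. The rest follows from the recursion $(j-r)(j+r+\frac12)\chi_j=j^2\chi_{j-1}$, which comes from Legendre's equation. Thus

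$$\frac1{\chi_j}=\frac{2(-1)^rr!}{(1/2)_r}\cdot\frac{(1/2)_j}{j!}\cdot\frac{(j+1/2)_{r+1}}{j(j-1)\cdots(j-r+1)}.$$

The last factor has partial fractions $j+a+\sum_{i<r}a_i/(j-i)$, where $a=O(r^2)$ and

$$|a_i|=\frac{(i+1/2)_{r+1}}{i!\,(r-1-i)!}\le4r^29^r.$$

Let $Y(b)=\frac2\pi\int_0^{\pi/2}Z(b\sin^2\theta)\,d\theta$. This operation multiplies $b^j$ by $(1/2)_j/j!$. Comparing Taylor coefficients of entire functions gives, modulo polynomials of degree less than $r$,

$$\Phi(b)\equiv\frac{2(-1)^rr!}{(1/2)_r}\Big[bY'(b)+aY(b)+\sum_{i<r}a_i\,b^i\!\int_{i/p}^b\frac{Y(u)}{u^{i+1}}\,du\Big]. \tag{15}$$

By hypothesis and (13), $|Y|+|Y'|\lesssim\varepsilon e^{(p+\delta)b}$. Each term $b^i\int_{i/p}^b$ is $\lesssim\varepsilon(1+b)e^{(p+\delta)b}$, for the following reasons.

- If $i=0$, use $Y(0)=0$ and the bound on $Y'$.
- If $i\ge1$ and $b\ge i/p$, use $1/u\le p$ and the fact that $u^{-i}e^{(p+\delta)u}$ increases for $u\ge i/p$.
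- If $b<i/p$, use $b^i\int_b^\infty u^{-i-1}du\le1$ and $e^{(p+\delta)i/p}=e^{O(r)}$.

All coefficients in (15) are $e^{O(r)}=e^{o(L)}$, and $\delta$ is arbitrary. ∎

**Lemma 2.** *Let $\Delta$ be a difference of two voxels. Let $\nu$ be its isotropic part and $\mu$ the radial-diffusivity marginal of its WM part. Assume either that*

(a) *$\Delta$ involves $o(L^2)$ directions and $S_\Delta(b\mathbf g\mathbf g^T)$ is negligible, or that*

(b) *$S_\Delta\big(b[(1-\zeta)\mathbf g\mathbf g^T+\zeta\mathbf I/3]\big)$ is negligible uniformly in $\zeta\in[0,1]$.*

*Then $\mathcal L\mu-e^{-pb}Q$ and $\mathcal L\nu-e^{-pb}\tilde Q$ are negligible for some polynomials $Q,\tilde Q$ of degree $o(L)$.*

**Proof.** With $t=\mathbf v\cdot\mathbf g$, a WM response under linear encoding equals $e^{-pb}e^{b(p-\lambda)(1-t^2)}$. Put $\Phi=e^{pb}\mathcal L\mu$.

(a) Homogeneous polynomials of degree $m$ in three variables form a space of dimension $(m+1)(m+2)/2$. So for some $m=o(L)$, a nonzero one vanishes at all directions of $\Delta$. Let $\psi$ be its square, normalized to have spherical mean $1$.

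Write $\psi=1+\sum_{r=1}^m\psi_r$, where $\psi_r$ is a spherical harmonic of degree $2r$. Since $\psi\ge0$ and $|P_{2r}|\le1$, the projection formula gives $|\psi_r|\le4r+1$. Let $\mu_r$ be the radial marginal of the WM part weighted by $\psi_r(\mathbf v)$. As $\psi$ vanishes at its directions, $\mu=-\sum_r\mu_r$.

By the Funk–Hecke formula, the spherical mean of $\psi_r(\mathbf g)S_\Delta(b\mathbf g\mathbf g^T)$ is exactly the function $e^{-pb}Z$ of Lemma 1 for $\mu_r$. The isotropic part contributes zero. The bounds in that lemma are uniform for $r\le m$, so summing gives the claim for $\mu$.

(b) Average over $\mathbf g$ and differentiate in $\zeta$ at $0$. The result is negligible by (13), and it equals

$$\frac{2b}3\,h(b),\qquad h(b)=e^{-pb}\int_0^1P_2(t)\,\Phi'(b(1-t^2))\,dt.$$

By (13), $(bh)'$ is negligible, and hence so is $h(b)=b^{-1}\int_0^b(uh(u))'du$. Apply Lemma 1 with $r=1$ to $(p-\lambda)\mu$. It shows that $\Phi'$ differs from a constant by $\lesssim\varepsilon e^{(p+\delta)b}$. Integration gives the claim for $\mu$, with $Q$ linear.

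In both cases, the spherical mean of the linear signal is

$$\mathcal L\nu(b)+e^{-pb}\int_0^1\Phi(b(1-t^2))\,dt.$$

It is negligible, so we may take $\tilde Q(b)=-\int_0^1Q(b(1-t^2))\,dt$. ∎

**Lemma 3.** *Let $E=W$ or $I$, and let $\nu$ be a signed measure on $E$ with $\|\nu\|\le2$. Suppose its negative part has support size $s'$, where $2s'/L\to\tau'\in[0,\infty]$. Suppose also that $h=\mathcal L\nu-e^{-pb}Q$ is negligible and $\deg Q=o(L)$. Then, along a subsequence, there is an admissible $\beta$ on $E$ with $|\beta|\le\tau'$ such that, for each fixed positive $x\notin E$,*

$$|\nu([0,x))|\lesssim\varepsilon^{1-U^\beta(x)}\ \text{ if }x<p,\qquad |\nu((x,\infty))|\lesssim\varepsilon^{1-U^\beta(x)}\ \text{ if }x>p.$$

**Proof.** *Step 1: a subharmonic limit.* Choose an even $d>\deg Q$ with $d=o(L)$, and set

$$F(z)=\int\frac{d\nu(\lambda)}{\lambda-z}-\sum_{i<d}\frac{Q^{(i)}(0)}{(p-z)^{i+1}}.$$

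For $\operatorname{Re}z<0$ this equals $\int_0^\infty e^{zb}h(b)\,db$. Direct integration and Plancherel's theorem give, for fixed $\delta>0$,

$$\sup_{\operatorname{Re}z\le-\delta}|F|+\|F\|_{L^2(\operatorname{Re}z=-\delta)}\lesssim\varepsilon. \tag{16}$$

The sum in $F$, multiplied by $(z-p)^d$, is a polynomial of degree less than $d$. By (16) it is $\lesssim1$ on $|z+2|\le1$. Since $d=o(L)$, it is $\lesssim1$ on every compact set. Therefore

$$u_n=\max\{0,\ 1+L^{-1}\log|(z-p)^dF(z)|\}$$

is subharmonic on $\mathbb C\setminus E$ and at most $1+o(1)$ locally uniformly.

Let $u$ be the upper semicontinuous regularization of $\limsup u_n$. It is subharmonic, satisfies $0\le u\le1$, and vanishes on the open left half-plane. It also vanishes on $i\mathbb R\setminus\{0\}$, since a half-plane is non-thin at its boundary points.

*Step 2: nonnegativity.* Suppose $\tau'<\infty$, and let $\lambda_j$ be the negative atoms of $\nu$. Along a subsequence, $\frac2L\sum_j\delta_{\lambda_j}$ converges weakly to a measure $\vartheta$ of mass $\tau'$. For $0<\delta<1/2$, put

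$$A(z)=\Big(\frac{z-p}{z+p+2\delta}\Big)^d\prod_j\Big(\frac{z-\lambda_j}{z+\lambda_j+2\delta}\Big)^2.$$

Then $A\nu$ is a nonnegative measure, and $|A|=1$ on $\operatorname{Re}z=-\delta$. Write

$$AF=F_1+F_2,\qquad F_1(z)=\int\frac{A(\lambda)\,d\nu(\lambda)}{\lambda-z}.$$

Both terms are $O(1/z)$ at infinity. The first is analytic for $\operatorname{Re}z<0$, and the second for $\operatorname{Re}z>-2\delta$. They thus lie in the orthogonal Hardy spaces on the two sides of the line $\operatorname{Re}z=-\delta$. By (16), both have norm $\lesssim\varepsilon$.

In particular $F_1(-1)\lesssim\varepsilon$, so positivity gives $\|A\nu\|\lesssim\varepsilon$. Hence $|AF|\lesssim\varepsilon$ on compact subsets of $\mathbb H\setminus E$. Take logarithms, let $n\to\infty$, and then let $\delta\to0$. This yields

$$u\le v:=\min(1,U^\vartheta)\quad\text{on }\mathbb H\setminus E,$$

where any mass of $\vartheta$ at $0$ contributes nothing.

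If $\tau'=\infty$, take $v=\omega_E$ instead. Then $u\le v$ by the extended maximum principle, with exceptional points $0$ and $\infty$. The same principle shows that $\omega_E$ has no positive harmonic minorant on $\mathbb H$. In either case $v$ is a Green potential.

*Step 3: sweeping onto $E$.* Exhaust $\mathbb H\setminus E$ by increasing, smoothly bounded, relatively compact open sets. On each, replace $v$ by the harmonic function with the same boundary values. The resulting superharmonic functions decrease, and they dominate $u$ on $\mathbb H\setminus E$.

The lower semicontinuous regularization of their limit is superharmonic on $\mathbb H$, harmonic off $E$, and at most $v$. By the Riesz decomposition it is $U^\beta$ for an admissible $\beta$ on $E$, and $u\le U^\beta$ off $E$. For every $\lambda>0$,

$$\int_0^\infty\log\left|\frac{x+\lambda}{x-\lambda}\right|\frac{dx}x=\frac{\pi^2}2.$$

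When $\tau'<\infty$, integrating $U^\beta\le U^\vartheta$ against $dx/x$ therefore gives $|\beta|\le\tau'$.

*Step 4: residues.* On the circle $|z|=x$, the kernel in (5) is largest at $z=x$. Hence $u\le U^\beta(x)$ on the whole circle, and Hartogs' lemma gives $|F|\lesssim\varepsilon^{1-U^\beta(x)}$ uniformly there. Finally,

$$-\frac1{2\pi i}\oint_{|z|=x}F\,dz=\nu([0,x))-Q(0)\mathbf 1_{x>p},$$

and $|\nu(E)-Q(0)|=|h(0)|\lesssim\varepsilon$. Both claims follow. ∎

**Theorem 1.** *Assume (1) and $2s/L\to\tau$. With the choices of Section IV-D, a global minimizer of (4) satisfies*

$$\sup_{f\in\mathcal F(k,s)}\mathbb E|\hat f^T-f^T|\le\varepsilon^{\kappa_T(\tau)+o(1)}$$

*for each tissue $T$. This holds for linear encoding if $k=o(L^2)$, and for tensor encoding for every $k$. In the linear case, if also $s=o(L^2)$, it holds for any $\alpha\in[0,1]$.*

**Proof.** Consider linear encoding first. There are $M=O(L^9)$ design points. By a chi-squared tail bound, for large $n$,

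$$\|\bar y-S_f\|_2^2\le4\sigma^2M^2/n\le\gamma$$

outside an event of probability $e^{-cM}=o(\varepsilon)$. Work on the complementary event.

Let $\Pi(f)$ be the bracket in (4). It bounds the number of directions of $f$, and $\Pi(f)=o(L^2)$ under either assumption on $\alpha$. Comparing $\hat f$ with $f$ gives $\Pi(\hat f)\le\Pi(f)+1$ and $\|S_{\hat f}-\bar y\|_2^2\le\gamma(\Pi(f)+1)$. Thus $\Delta=\hat f-f$ involves $o(L^2)$ directions, and $|S_\Delta|\le L^{O(1)}\varepsilon$ on the grid.

On the design box, $\operatorname{tr}(\mathbf{BD})=O(L^2)$. Truncate the exponential series at order $\lfloor(\lceil L^3\rceil-1)/2\rfloor$. This approximates $S_\Delta$ within $o(\varepsilon)$ by a polynomial that interpolation on the grid reproduces. The Lebesgue constant of the grid is $(\log L)^{O(1)}$, so $|S_\Delta|\le L^{O(1)}\varepsilon$ on the entire box. This covers $b\le L^2$. For larger $b$, use $|S_\Delta|\le1\le\varepsilon e^{b/L}$. Hypothesis (a) of Lemma 2 follows.

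For tensor encoding, $\|S_\Delta\|_2\le2\|\bar y-S_f\|_2\le L^{O(1)}\varepsilon$ with probability $1-o(\varepsilon)$. The same interpolation argument gives hypothesis (b).

Take any sequence of pairs $(f,\hat f)$ satisfying these bounds. The negative parts of the measures $\mu,\nu$ in Lemma 2 are dominated by marginals of $f$, so their support sizes sum to at most $s$. Along a further subsequence of any subsequence, Lemma 3 gives admissible $\rho,\beta$ with $|\rho|+|\beta|\le\tau$.

For WM, let $x\uparrow p$ in that lemma. For GM and CSF, optimize over $x\in(g_1,p)$ and $x\in(p,c_0)$. This gives $|\Delta^T|\lesssim\varepsilon^{1-\ell_T}$ for all three tissues. Since $\sum_T\Delta^T=0$, we may replace $\ell_T$ by $\min\{\ell_T,\max_{T'\ne T}\ell_{T'}\}$. Hence $|\Delta^T|\lesssim\varepsilon^{\kappa_T(\tau)}$.

The sequence was arbitrary, so the bound is uniform. The exceptional event contributes $o(\varepsilon)$ to the risk. ∎

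### B. Lower Bounds

For $\Lambda=\{\lambda_1<\dots<\lambda_N\}\subset(0,\infty)$ with $N$ even, let $\nu_\Lambda=\sum_j\nu_j\delta_{\lambda_j}$, with the weights (12).

**Lemma 4.** (i) *The weights alternate in sign, sum to zero, and satisfy*

$$\sup_{b\ge0}|\mathcal L\nu_\Lambda(b)|\le\Big(4\sum_j\lambda_j\sum_j\lambda_j^{-1}\Big)^{1/4}.$$

(ii) *For $1\le j<N$,*

$$|\nu_1+\dots+\nu_j|\ge\frac1{10N}\min_{\lambda_j\le x\le\lambda_{j+1}}\prod_{i\ne j,j+1}\left|\frac{x+\lambda_i}{x-\lambda_i}\right|-1.$$

**Proof.** (i) The signs are read from (12). The function $H(z)=\prod_j(z+\lambda_j)/(z-\lambda_j)$ has $H(0)=H(\infty)=1$. Hence

$$\frac{H(z)-1}z=\sum_j\frac{\nu_j}{z-\lambda_j},\qquad H(z)-1=\sum_j\frac{\lambda_j\nu_j}{z-\lambda_j}.$$

Expansion at infinity and at zero gives $\sum\nu_j=0$, $\sum\lambda_j\nu_j=2\sum\lambda_j$ and $-\sum\nu_j/\lambda_j=2\sum\lambda_j^{-1}$. Evaluation at $z=-\lambda_i$ gives

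$$\sum_j\frac{\nu_j}{\lambda_i+\lambda_j}=-\frac1{\lambda_i},\qquad\sum_j\frac{\lambda_j\nu_j}{\lambda_i+\lambda_j}=1.$$

For $h=\mathcal L\nu_\Lambda$, it follows that $\|h\|_2^2=2\sum\lambda_j^{-1}$ and $\|h'\|_2^2=2\sum\lambda_j$. Since $h(0)=h(\infty)=0$, we have $\|h\|_\infty^2\le\|h\|_2\|h'\|_2$.

(ii) In the annulus $\lambda_j<|z|<\lambda_{j+1}$,

$$\pm H(z)=\prod_i(1+2t_i+2t_i^2+\cdots)=\sum_{m\in\mathbb Z}a_mz^m,$$

where $t_i=\lambda_i/z$ for $i\le j$ and $t_i=z/\lambda_i$ otherwise. The $a_m$ are positive. They are log-concave, because convolution preserves log-concavity [17].

Multiply the series by $\lambda_{j+1}-z$ and inspect the coefficient of $z$ to get $\lambda_{j+1}a_1>a_0$. Multiplying by $z-\lambda_j$ similarly gives $a_{-1}>\lambda_ja_0$. Therefore

$$\lambda_j<a_{-1}/a_0\le x:=a_0/a_1<\lambda_{j+1}.$$

The distribution $\Pr(X=m)=a_mx^m/|H(x)|$ is log-concave and has equal masses at $0$ and $1$. Thus $0$ is a mode.

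The variable $X$ is a sum of independent variables $X_i$, one for each factor. With $t_i$ evaluated at $x$,

$$\mathbb E|X_i|=\frac{2t_i}{1-t_i^2}\le\frac{1+t_i}{1-t_i}\le J,$$

where $J$ is the product of factors $j$ and $j+1$. By Markov's inequality, $|X|\le2NJ$ with probability at least $1/2$. This range contains at most $5NJ$ integers, so $a_0\ge|H(x)|/(10NJ)$. Integrating $H(z)/z$ over $|z|=x$ gives $\pm a_0=1+\nu_1+\dots+\nu_j$, which proves (ii). ∎

Call a nonzero positive measure on $E$ *regular* if it has bounded density, compact support in the interior of $E$, and potential at most $1-\eta$ for some $\eta>0$.

**Lemma 5.** (i) *If $\tau>0$, the three values (6) of any admissible pair of total mass at most $\tau$ can be approximated by those of a regular pair of total mass less than $\tau$.*

(ii) *For regular $\beta$ there are sets $\Lambda_\beta\subset\operatorname{supp}\beta$ with $L|\beta|+O(1)$ points, of either prescribed parity, such that*

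$$\prod_{\lambda\in\Lambda_\beta}\left|\frac{x+\lambda}{x-\lambda}\right|=\varepsilon^{-U^\beta(x)+o(1)},\qquad \max_{\lambda'\in\Lambda_\beta}\prod_{\lambda\ne\lambda'}\left|\frac{\lambda'+\lambda}{\lambda'-\lambda}\right|\lesssim\varepsilon^{\eta-1}. \tag{17}$$

*The first estimate is uniform on compact subsets of $(0,\infty)\setminus\operatorname{supp}\beta$.*

**Proof.** (i) Admissible measures have no atoms. Restrict them to increasing compact subsets of the interiors. The values (6) converge by monotone convergence and Dini's theorem. Next average over the dilations $\lambda\mapsto e^t\lambda$ for small $|t|$. This preserves mass and admissibility, produces bounded densities, and changes (6) arbitrarily little. Finally multiply by $1-2\eta$ and add sufficiently small uniform measures on interior intervals.

(ii) Let $\lambda_j$ be the first point with $L\beta([0,\lambda_j])=j$, and drop the last point if parity requires it. Then $L^{-1}\sum\delta_{\lambda_j}\to\beta$ weakly, which proves the first estimate.

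For the second, truncate the kernel in (5) at height $R$. The truncated kernel is continuous, so its sum over the nodes is at most $L(1-\eta+o(1))$, uniformly in $\lambda'$. Bounded density gives $|\lambda_i-\lambda_j|\ge c|i-j|/L$. The discarded part therefore sums to at most

$$2\sum_{m\ge1}\log^+(c'Le^{-R}/m)\le2c'Le^{-R}.$$

Let $R\to\infty$. ∎

We also need Le Cam's two-point bound. Let $f_+,f_-\in\mathcal F(k,s)$ have signals differing by at most $D$ for all allowed encodings. The chain rule bounds the Kullback–Leibler divergence of any adaptive experiment by $nD^2/(2\sigma^2)$. Pinsker's inequality then gives

$$R_T\ge\frac{|f_+^T-f_-^T|}2\Big(1-\frac{\sqrt n\,D}{2\sigma}\Big). \tag{18}$$

Any signed measure $\Delta$ with total mass zero and $\|\Delta\|\le2$ is a difference of two voxels, namely

$$f_\pm=\Delta_\pm+(1-\|\Delta\|/2)\,\delta_{g_1\mathbf I}. \tag{19}$$

**Theorem 2.** *Assume (1), $k\ge1$, $s\ge2$ and $2s/L\to\tau$. Then*

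$$R_T^{\rm lin}\ge R_T^{\rm ten}\ge\varepsilon^{\kappa_T(\tau)+o(1)}$$

*for each tissue $T$, even if all WM lies along one known direction.*

**Proof.** If $\tau=0$, move mass $\sigma\varepsilon$ from a voxel with a single response in another tissue to one response in $T$. Then (18) gives the claim.

Let $\tau>0$. By Lemma 5(i), it suffices to attain the value in (7) of each regular pair with $|\rho|+|\beta|<\tau$. All three numbers in (6) are then positive. We choose parities so that every node set below has even size. By Lemma 4(i) and (17), each associated measure has Laplace transform $O(\sqrt L)$ and total variation $\lesssim\varepsilon^{\eta-1}$.

*Exchange between GM and CSF.* Let $\Delta=\varepsilon\nu_\Lambda$, placed on isotropic responses, with $\Lambda=\Lambda_\beta\cup\{g_1,c_0\}$. The nodes $g_1$ and $c_0$ are consecutive. Lemma 4(ii) and (17) give

$$|\Delta^G|=|\Delta^C|\gtrsim\varepsilon^{1-\min(\ell_G,\ell_C)}. \tag{20}$$

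*Exchange with WM.* Let $\nu'$ and $\nu''$ correspond to $\Lambda_\beta\cup\{g_1,p,c_0\}$ and $\Lambda_\rho\cup\{p\}$. Their weights $m',m''$ at $p$ have moduli $\varepsilon^{-U^\beta(p)+o(1)}$ and $\varepsilon^{-\ell_W+o(1)}$. Put $a=\varepsilon\min(|m'|,|m''|)$.

Let $\Delta$ be the sum of $a\nu'/m'$, placed on isotropic responses, and $-a\nu''/m''$, placed on responses with direction $\mathbf v$. The two atoms at $p$ both have tensor $p\mathbf I$, so they cancel. What remains is supported on allowed responses. Since $\nu''$ has total mass zero, $\Delta^W=a$. Applying Lemma 4(ii) on both sides of $p$ gives

$$\Delta^W=\varepsilon^{1-\min(\ell_W,U^\beta(p))+o(1)},\qquad |\Delta^T|\gtrsim\Delta^W\varepsilon^{U^\beta(p)-\ell_T}\quad(T=G,C). \tag{21}$$

*Indistinguishability.* As a function of $\lambda$, the response along $\mathbf v$ is

$$e^{-p\,\mathbf v^T\mathbf B\mathbf v}\,e^{-\lambda(\operatorname{tr}\mathbf B-\mathbf v^T\mathbf B\mathbf v)}.$$

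This is a decaying exponential times a factor at most one. Thus both constructions have $\sup_{\mathbf B}|S_\Delta|=O(\varepsilon\sqrt L)$, total mass zero, and $\|\Delta\|\to0$.

Apply (19) to $\Delta/L$. Since the weights alternate, each voxel has at most $L(|\rho|+|\beta|)/2+O(1)\le s$ responses for large $n$. The two signals differ by $o(\varepsilon)$. Hence (18) gives $R_T^{\rm ten}\gtrsim|\Delta^T|$.

*Choice of construction.* For $T=W$, equations (14) and (21) give the value in (7). For $T=G$ with $\ell_G\le\ell_C$, use (20). If $\ell_G>\ell_C$, then $\ell_G=U^\beta(p)$ by (14), and the required value is

$$\min\{\ell_G,\max(\ell_C,\ell_W)\}=\max\{\ell_C,\min(\ell_G,\ell_W)\}.$$

The two alternatives are attained by (20) and (21). The case $T=C$ is symmetric. ∎

**Theorem 3.** *Assume (1), $w_1\in G$, $s=\infty$ and $k\ge KL^2$, with a constant $K>2/\log^2\frac p{p-w_1}$. Then (9) holds.*

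**Proof.** Under linear encoding, uniformly oriented fibers of radial diffusivity $w_1$ have signal

$$\int_0^1e^{-bx(t)}dt,\qquad x(t)=w_1+(p-w_1)t^2. \tag{22}$$

We approximate (22) once by finitely many fibers and once by isotropic responses.

Let $m=\lceil L/\log\frac p{p-w_1}\rceil$. Even polynomials of degree at most $2m$ on the sphere form a space of dimension $(2m+1)(m+1)$, which is at most $k$ for large $n$. By Carathéodory's theorem, a probability measure on at most that many directions reproduces their spherical means. Let $\phi$ be the corresponding WM voxel with radial diffusivity $w_1$. In the response

$$e^{-pb}\sum_{j\ge0}\frac{[b(p-w_1)(1-(\mathbf v\cdot\mathbf g)^2)]^j}{j!},$$

the terms with $j>m$ are nonnegative and sum to at most $((p-w_1)/p)^m\le\varepsilon$. Thus $S_\phi$ is within $\varepsilon$ of (22) for all $b$ and $\mathbf g$.

Step 2 of Lemma 3 shows that $\omega_I$ is the potential of an admissible measure on $I$. By Lemma 5, choose a regular $\beta$ whose $\ell_G$ is arbitrarily close to $1-\kappa^\circ$, with $\eta$ arbitrarily small. For $x\in(g_1,p]$, put

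$$\Lambda=\Lambda_\beta\cup\{x\},\qquad \pi_x=-\nu_\Lambda|_I\big/\nu_\Lambda(\{x\}).$$

For $x\in[w_1,g_1]\subset G$, put $\pi_x=\delta_x$. Each $\pi_x$ has total mass one. By Lemma 4(i) and (17), uniformly in $x$,

$$\sup_b|e^{-bx}-\mathcal L\pi_x(b)|\lesssim\varepsilon^{\ell_G},\qquad\|\pi_x\|\lesssim\varepsilon^{\ell_G-1+\eta}.$$

Place these measures on isotropic responses and set

$$\Delta=\varepsilon^{1-\ell_G+\eta}\Big(\phi-\int_0^1\pi_{x(t)}\,dt\Big).$$

This measure has total mass zero, total variation $o(1)$, and linear signal $o(\varepsilon)$. Its WM mass is $\varepsilon^{1-\ell_G+\eta}$. Apply (19) and (18), and then let $\ell_G\to1-\kappa^\circ$ and $\eta\to0$. ∎

### C. Closed Forms

As noted above, $\omega_E$ is the potential of an admissible measure on $E$. Every admissible potential on $E$ is at most $\omega_E$. For measures compactly supported in $(0,\infty)$ this is the maximum principle, and the general case follows by monotone convergence. This identifies the optimizer of (7) at $\tau=\infty$.

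To verify (10) and (11), continue their integrands into the first quadrant. The differentials are purely imaginary along $E$ and along the imaginary axis. They are real on the rest of the positive axis. The real parts of their primitives are therefore constant on each band and on the positive imaginary axis. By reflection, they extend to bounded harmonic functions on $\mathbb H\setminus E$.

In (10), the values at $w_1$ and at infinity fix the two constants as $1$ and $0$. In (11), the choice of $x_*$ gives the value $0$ on both bands. The residue at the origin has modulus $2/\pi$, so the value on the imaginary axis is $\pm1$. Positivity in the gap selects $+1$. Uniqueness for the bounded Dirichlet problem proves both formulas. ∎
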